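\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\Sph}{\mathbb S^{N-1}}
\newcommand{\cH}{\mathcal H}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\Cb}{\mathcal C^{\mathrm{bulk}}}
\newcommand{\Cs}{\mathcal C^{\mathrm{surf}}}
\newcommand{\bB}{\mathbf B}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title[Recursive relaxation by comparison]{A comparison principle for the recursive relaxation of hierarchical structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
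A short proof is given of the theorem of Barroso, Matias, Morandotti, Owen, and Zappale that recursive relaxation assigns a well-defined energy to every hierarchical structured deformation. The proof works directly on the cell formulae. Adding a function with constant approximate gradient to the competitors carries one inequality from the initial bulk density through all stages of the recursion. The upper bound and every continuity property of the relaxed bulk densities are special cases of this inequality, with constants independent of the number of levels. The same construction proves the approximation theorem. Only basic facts about $BV$ functions are assumed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A body can change shape by stretching smoothly and also by slipping or opening along surfaces too finely spaced to be seen. The structured deformations of Del Piero and Owen \cite{DPO} keep track of both mechanisms through a pair $(g,G)$. The map $g$ is the macroscopic deformation, the matrix field $G$ records the smooth submacroscopic changes, and $\nabla g-G$ records the remaining ones, called disarrangements.

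Choksi and Fonseca \cite{CF} obtained an energy for $(g,G)$ by relaxing
\[
E(u)=\int_\Omega W(x,\nabla u)\,\de x+\int_{S_u}\psi(x,[u],\nu_u)\,\de\cH^{N-1}
\]
along sequences of $SBV$ functions with $u_n\to g$ and $\nabla u_n\rightharpoonup G$. The outcome is an integral functional whose densities $H(x,A,B)$ and $h(x,\lambda,\nu)$ are given by cell formulae; for the dependence on $x$, see \cite{MMOZ}.

Deseri and Owen \cite{DO} described disarrangements at $L$ different scales by tuples $(g,G_1,\dots,G_L)$. Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ} showed that these tuples can be approximated by $SBV$ functions \cite[Theorem~3.3]{BMMOZ}. They assigned an energy to them by applying the cell formulae $L$ times, freezing at each stage the matrix variable produced by the previous one. Their main theorem \cite[Theorem~3.4]{BMMOZ} says that this recursion is well posed. Its substance is \cite[Theorem~2.10]{BMMOZ}, according to which the relaxed densities are again admissible initial densities.

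The proof in \cite{BMMOZ} treats the variables of $H$ one at a time and draws on several earlier results:
\begin{itemize}
\item a characterization of $H$ by sequences, following \cite[Proposition~3.1]{CF};
\item Alberti's theorem \cite{Al}, combined with a piecewise constant approximation of $BV$ functions \cite[Lemma~2.9]{CF};
\item a Lipschitz estimate extracted from the proof of \cite[Proposition~5.2]{CF};
\item \v Silhav\'y's representation of $h$ as a subadditive envelope \cite{S17}.
\end{itemize}
These arguments are then to be repeated at the later stages. The subsequent papers \cite{BMZ1,BMZ2,BMMOZ2} develop the global method for relaxation in order to treat energies in which no field is frozen, and \cite{FMZ,DF} extend the two-level theory to linearized elasticity and to cohesive surface energies. We know of no later simplification of the proof in \cite{BMMOZ}.

Here we prove all three theorems without appealing to any of the results just listed. The main observation is that an inequality of the form
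\[
W(x',\xi+Z)\leq t\,W(x,\xi)+\sigma\qquad\text{for all }\xi
\]
passes through the cell formula with the same $t$ and $\sigma$, at the price of one explicit Lipschitz term. It therefore passes through any number of stages (Lemma~\ref{comparison}). The growth of $W$ is dealt with once, in a pointwise estimate, and no recovery sequences or semicontinuity arguments occur. Since all variables move together, we also obtain joint continuity in the frozen matrices, which makes the final integrand measurable.

Some of the tools are borrowed. Lemma~\ref{sawtooth} is Alberti's construction \cite{Al} by a series of piecewise affine functions, carried out on small cubes lying inside the domain; see \cite{S15} for a related approximation result. Perturbing a competitor by a function with prescribed gradient, and absorbing errors by coercivity, are devices used in \cite{CF,BMMOZ}. The tiling and rotation arguments in Lemma~\ref{surface} are standard for surface cell formulae; compare \cite{AB,FM}. Our contribution is the comparison principle and the reduction of the theorem to it.

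Section~\ref{sec2} contains the construction and the estimates on the densities. Section~\ref{sec3} deduces the two results on hierarchies and gives an example. Section~\ref{sec4} comments on the scope of the method.

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^N$ is bounded, open, and connected, and $\M\coloneqq\R^{d\times N}$ carries the Euclidean norm.
\item $Q\coloneqq(-\frac12,\frac12)^N$. For $\nu\in\Sph$, $Q_\nu$ is an open unit cube centred at $0$ with two faces orthogonal to $\nu$.
\item For $u\in SBV$ we write $Du=\nabla u\,\mathcal L^N+D^su$, where $D^su$ has density $[u]\otimes\nu_u$ with respect to $\cH^{N-1}$ on the jump set $S_u$. Boundary values are traces.
\item $s_{\lambda,\nu}(y)$ equals $\lambda$ if $y\cdot\nu\geq0$ and $0$ otherwise.
\item For $\bB=(B_{k+1},\dots,B_1)\in\M^{k+1}$ we set
\[
V(\bB)\coloneqq\sum_{j=1}^k|B_{j+1}-B_j|,
\]
so that $V=0$ when $k=0$.
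\item $C$ is a constant that may vary from line to line. It depends only on the dimensions, the exponent $p$, and the initial densities, and never on the stage~$k$.
\end{itemize}

\section{Preliminaries and energy densities}\label{sec2}

We use the following facts from \cite[Chapters~3 and~4]{AFP}. The space $SBV$ is closed in the $BV$ norm. On a cube $P$ with outer normal $n$, the trace is a bounded linear map from $BV(P)$ to $L^1(\partial P)$, and $Du(P)=\int_{\partial P}u\otimes n\,\de\cH^{N-1}$; in particular, $Du(P)$ depends only on the trace. Gluing $SBV$ functions along faces of cubes gives an $SBV$ function whose jump there is the difference of the traces. Finally, the jump sets of $u$ and $v$ can be oriented consistently, and then $[u+v]=[u]+[v]$ holds $\cH^{N-1}$-a.e.

\subsection{Small functions with prescribed gradient}

\begin{lemma}\label{sawtooth}
Let $U\subset\R^N$ be open, $F\in L^1(U;\M)$, and $\eps>0$. There is $v\in SBV(U;\R^d)$ with
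\[
\nabla v=F,\qquad \|v\|_{L^1}\leq\eps\sqrt N\,\|F\|_{L^1},\qquad |D^sv|(U)\leq2N^{3/2}\|F\|_{L^1},
\]
and with zero trace if $U$ is a cube.
\end{lemma}

\begin{proof}
Step functions built on finitely many dyadic cubes compactly contained in $U$ form a dense subspace of $L^1(U;\M)$. By telescoping a rapidly convergent sequence of them, we write
\[
F=\sum_iM_i\chi_{P_i},\qquad\sum_i|M_i|\,r_i^N\leq2\|F\|_{L^1},
\]
where the cubes $P_i\Subset U$ have sides $r_i$ and centres $y_i$, and may overlap. After subdividing, we may assume $r_i\leq\eps$. The function $v_i(y)\coloneqq M_i(y-y_i)\chi_{P_i}(y)$ has compact support in $U$, has approximate gradient $M_i\chi_{P_i}$, and is bounded by $\frac12\sqrt N\,r_i|M_i|$. Hence
\[
\|v_i\|_{L^1}\leq\tfrac12\eps\sqrt N\,|M_i|\,r_i^N,\qquad|D^sv_i|(U)\leq N^{3/2}|M_i|\,r_i^N.
\]
Thus $v\coloneqq\sum_iv_i$ converges absolutely in $BV$ and has the stated properties.
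\end{proof}

\subsection{The cell formulae}

The next definition is that of \cite[Definition~2.5]{BMMOZ}, with its two moduli of continuity replaced by their maximum.

\begin{definition}[Energy densities]\label{ED}
Let $q\geq1$. A pair of continuous functions $W\colon\Omega\times\M\to[0,\infty)$ and $\psi\colon\Omega\times\R^d\times\Sph\to[0,\infty)$ belongs to $\ED(q)$ if there are positive constants $c_W,C_W,c_\psi,C_\psi$ and a continuous $\omega\colon[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that, for all values of the variables,
\begin{enumerate}
\item\label{W1} $|W(x',A)-W(x,A)|\leq\omega(|x'-x|)(1+|A|^q)$;
\item\label{W2} $|W(x,A')-W(x,A)|\leq C_W|A'-A|(1+|A|^{q-1}+|A'|^{q-1})$;
\item\label{W3} $W(\cdot,A_0)$ is bounded for some $A_0\in\M$;
\item\label{W4} $W(x,A)\geq c_W|A|^q-1/c_W$;
\item\label{P1} $\psi(x,\lambda,\nu)=\psi(x,-\lambda,-\nu)$;
\item\label{P2} $c_\psi|\lambda|\leq\psi(x,\lambda,\nu)\leq C_\psi|\lambda|$;
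\item\label{P3} $\psi(x,t\lambda,\nu)=t\psi(x,\lambda,\nu)$ for $t>0$;
\item\label{P4} $\psi(x,\lambda+\lambda',\nu)\leq\psi(x,\lambda,\nu)+\psi(x,\lambda',\nu)$;
\item\label{P5} $|\psi(x',\lambda,\nu)-\psi(x,\lambda,\nu)|\leq\omega(|x'-x|)|\lambda|$.
\end{enumerate}
\end{definition}

Fix $p\geq1$ and $(W_0,\psi_0)\in\ED(p)$; in \cite{BMMOZ}, $p>1$. The classes of competitors are
\begin{align*}
\Cb(A,B)&\coloneqq\Big\{u\in SBV(Q;\R^d): u(y)=Ay\text{ on }\partial Q,\ \nabla u\in L^p,\ \int_Q\nabla u\,\de y=B\Big\},\\
\Cs(\lambda,\nu)&\coloneqq\big\{u\in SBV(Q_\nu;\R^d): u=s_{\lambda,\nu}\text{ on }\partial Q_\nu,\ \nabla u=0\big\}.
\end{align*}
With $J_k(x,u)\coloneqq\int_{S_u}\psi_k(x,[u](y),\nu_u(y))\,\de\cH^{N-1}(y)$, the densities at stage $k\geq1$ are
\begin{align}
\psi_k(x,\lambda,\nu)&\coloneqq\inf_{u\in\Cs(\lambda,\nu)}J_{k-1}(x,u),\label{cellS}\\
W_k(x,\bB)&\coloneqq\inf_{u\in\Cb(B_{k+1},B_k)}\Big\{\int_QW_{k-1}(x,\nabla u,B_{k-1},\dots,B_1)\,\de y+J_{k-1}(x,u)\Big\}.\label{cellB}
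\end{align}
Here $\bB=(B_{k+1},\dots,B_1)$, and the list $B_{k-1},\dots,B_1$ is empty for $k=1$. The entry $A=B_{k+1}$ is the gradient variable, and $B_k,\dots,B_1$ are the frozen matrices. The first stage gives $H=W_1$ and $h=\psi_1$. The measurability of the integrands is checked in the inductions below.

If $\psi_k$ is continuous and satisfies \eqref{P1}--\eqref{P4}, then for $SBV$ functions on a cube $P$,
\begin{equation}\label{J}
\begin{gathered}
J_k(x,u+v)\leq J_k(x,u)+J_k(x,v),\\
c_\psi|D^su(P)|\leq J_k(x,u)\leq C_\psi|D^su|(P).
\end{gathered}
\end{equation}

\subsection{Properties of the relaxed densities}

\begin{lemma}[Surface densities]\label{surface}
Each $\psi_k$ is independent of the choice of $Q_\nu$, is continuous, and satisfies \eqref{P1}--\eqref{P5} with the constants $c_\psi,C_\psi$ and the modulus $C_\psi\omega/c_\psi$. Moreover, for $t>0$,
\begin{equation}\label{mono}
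\psi_0(x',\cdot,\cdot)\leq t\,\psi_0(x,\cdot,\cdot)\quad\Longrightarrow\quad\psi_k(x',\cdot,\cdot)\leq t\,\psi_k(x,\cdot,\cdot).
\end{equation}
\end{lemma}

\begin{proof}
The statement holds for $k=0$. Assume it for $k-1$.

\emph{Choice of the cube.} Let $u$ be a competitor on $Q_\nu$, and let $Q'_\nu$ be another choice of cube. Tile the slab $\{|y\cdot\nu|<\delta/2\}$ by cubes $a+\delta Q_\nu$ with $a\cdot\nu=0$. Put $u'(y)\coloneqq u((y-a)/\delta)$ on the tiles compactly contained in $Q'_\nu$, and $u'\coloneqq s_{\lambda,\nu}$ on the rest of $Q'_\nu$. The traces match along the faces of the tiles. At most $\delta^{1-N}$ tiles are used, each costs $\delta^{N-1}J_{k-1}(x,u)$, and they cover $Q'_\nu\cap\nu^\perp$ up to area $C\delta$. So $u'$ is a competitor on $Q'_\nu$ of cost at most $J_{k-1}(x,u)+C\delta|\lambda|$. Let $\delta\to0$ and then exchange the cubes.

\emph{Properties \eqref{P1}--\eqref{P5}.} The operations $u\mapsto u-\lambda$, $u\mapsto tu$, and $(u,v)\mapsto u+v$ on competitors give \eqref{P1}, \eqref{P3}, and \eqref{P4}. The competitor $s_{\lambda,\nu}$ gives the upper bound in \eqref{P2}. The lower bound follows from \eqref{J}, since every competitor has $D^su(Q_\nu)=Du(Q_\nu)=\lambda\otimes\nu$. Implication \eqref{mono} holds because the competitors do not depend on $x$. Its hypothesis is satisfied for $t=1+\omega(|x'-x|)/c_\psi$, and together with \eqref{P2} this gives \eqref{P5}.

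\emph{Continuity.} By \eqref{P2}, \eqref{P4}, and \eqref{P5}, $\psi_k$ is continuous in $(x,\lambda)$ uniformly with respect to $\nu$. It remains to fix $(x,\lambda)$ and vary $\nu$. For a rotation $T$, let
\[
\tau(T)\coloneqq\max_{|\zeta|=|\mu|=1}\frac{\psi_{k-1}(x,\zeta,T\mu)}{\psi_{k-1}(x,\zeta,\mu)}.
\]
Rotating the competitors gives $\psi_k(x,\lambda,T\nu)\leq\tau(T)\psi_k(x,\lambda,\nu)$, and likewise $\psi_k(x,\lambda,\nu)\leq\tau(T^{-1})\psi_k(x,\lambda,T\nu)$. Both factors tend to $1$ as $T\to I$, by \eqref{P2} and uniform continuity on the spheres. Every unit vector close to $\nu$ has the form $T\nu$ with $T$ close to $I$, so the proof is complete.
\end{proof}

The next lemma is the main step. Set $K\coloneqq2N^{3/2}C_\psi$. For the moment, $W_k$ is allowed to take the value $+\infty$.

\begin{lemma}[Comparison principle]\label{comparison}
Let $x,x'\in\Omega$, $Z_1\in\M$, $t\geq1$, and $\sigma\geq0$ satisfy
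\begin{equation}\label{hyp}
W_0(x',\cdot+Z_1)\leq t\,W_0(x,\cdot)+\sigma,\qquad\psi_0(x',\cdot,\cdot)\leq t\,\psi_0(x,\cdot,\cdot).
\end{equation}
Then, for all $k\geq0$ and all $\bB,\bB'\in\M^{k+1}$ with $B_1'-B_1=Z_1$,
\begin{equation}\label{comp}
W_k(x',\bB')\leq t\,W_k(x,\bB)+\sigma+K\,V(\bB'-\bB).
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$ this is \eqref{hyp}. Assume the lemma for $k-1$. Then $W_{k-1}$ is continuous in its gradient variable: by hypothesis if $k=1$, and otherwise by \eqref{comp} with $x'=x$, $Z_1=0$, $t=1$, $\sigma=0$. Hence the integral in \eqref{cellB} is defined.

Let $\bZ\coloneqq\bB'-\bB$. Take $v$ from Lemma~\ref{sawtooth} with $U=Q$ and $F\equiv Z_k-Z_{k+1}$, and put $z(y)\coloneqq Z_{k+1}y+v(y)$. Then
\[
\nabla z=Z_k,\qquad z(y)=Z_{k+1}y\ \text{ on }\partial Q,\qquad J_{k-1}(x',z)\leq K|Z_{k+1}-Z_k|.
\]
If $u\in\Cb(B_{k+1},B_k)$, then $u+z\in\Cb(B'_{k+1},B'_k)$. By the induction hypothesis, almost everywhere in $Q$,
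\begin{multline*}
W_{k-1}(x',\nabla u+Z_k,B'_{k-1},\dots,B'_1)\\
\leq t\,W_{k-1}(x,\nabla u,B_{k-1},\dots,B_1)+\sigma+K\,V(Z_k,\dots,Z_1).
\end{multline*}
By \eqref{J} and \eqref{mono},
\[
J_{k-1}(x',u+z)\leq t\,J_{k-1}(x,u)+K|Z_{k+1}-Z_k|.
\]
Integrate the first inequality over $Q$, add the second, and take the infimum over~$u$.
\end{proof}

\begin{theorem}[Properties of the densities at every stage]\label{properties}
Let $p\geq1$ and $(W_0,\psi_0)\in\ED(p)$. For all $k\geq0$, $x,x'\in\Omega$, and $\bB,\bB'\in\M^{k+1}$,
\begin{equation}\label{growth}
c_W|B_1|^p-\frac1{c_W}+c_\psi V(\bB)\leq W_k(x,\bB)\leq C(1+|B_1|^p)+K\,V(\bB)
\end{equation}
and, with $R\coloneqq1+|B_1|+|B_1'|+(V(\bB)+V(\bB'))^{1/p}$,
\begin{equation}\label{modulus}
|W_k(x',\bB')-W_k(x,\bB)|\leq CR^p\omega(|x'-x|)+CR^{p-1}|B_1'-B_1|+K\,V(\bB'-\bB).
\end{equation}
In particular:
\begin{itemize}
\item[(i)] $W_k$ is finite and jointly continuous in all its variables;
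\item[(ii)] $(W_k(\cdot,\cdot,B_k,\dots,B_1),\psi_k)\in\ED(1)$ for all $k\geq1$ and $B_1,\dots,B_k\in\M$;
\item[(iii)] $H=W_1$ is $p$-Lipschitz in its last variable:
\[
|H(x,A,B')-H(x,A,B)|\leq C|B'-B|\big(1+|A|^{\frac{p-1}p}+|B|^{p-1}+|B'|^{p-1}\big).
\]
\end{itemize}
\end{theorem}

Assertion (ii) for $k=1$ and assertion (iii) together give \cite[Theorem~2.10]{BMMOZ}.

\begin{proof}
Write $Z_1\coloneqq B_1'-B_1$ and $\omega\coloneqq\omega(|x'-x|)$, and let $r\geq1+|Z_1|$. By \eqref{W1} and \eqref{W2}, and then by \eqref{W4}, every $\xi\in\M$ satisfies
\begin{align*}
W_0(x',\xi+Z_1)-W_0(x,\xi)&\leq\omega\,(r+|\xi|)^p+3C_W|Z_1|(r+|\xi|)^{p-1}\\
&\leq\theta\,\big(r^p+W_0(x,\xi)\big),\qquad\text{where }\theta\coloneqq C\Big(\omega+\frac{|Z_1|}r\Big).
\end{align*}
We may take $C\geq1/c_\psi$. Then, by \eqref{P2} and \eqref{P5}, both conditions in \eqref{hyp} hold with $t=1+\theta$ and $\sigma=\theta r^p$. Lemma~\ref{comparison} gives
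\begin{equation}\label{master}
W_k(x',\bB')\leq(1+\theta)W_k(x,\bB)+\theta r^p+K\,V(\bB'-\bB).
\end{equation}

Testing \eqref{cellB} with $u=0$, and using \eqref{W2} and \eqref{W3}, we find $W_k(x,\mathbf 0)\leq W_0(x,0)\leq C$. Thus \eqref{master} with $x'=x$, $\bB=\mathbf 0$, and $r=1+|B_1'|$ yields the upper bound in \eqref{growth}. For general $\bB,\bB'$ that bound gives $W_k(x,\bB)\leq CR^p$. Now \eqref{master} with $r=R$, and the same inequality with primed and unprimed variables exchanged, yield \eqref{modulus}.

The lower bound in \eqref{growth} is \eqref{W4} when $k=0$. Assume it for $k-1$, and let $u\in\Cb(B_{k+1},B_k)$. Since this bound is convex in the gradient variable, Jensen's inequality shows that the integral in \eqref{cellB} is at least
\[
c_W|B_1|^p-1/c_W+c_\psi V(B_k,\dots,B_1).
\]
Also $D^su(Q)=B_{k+1}-B_k$, so $J_{k-1}(x,u)\geq c_\psi|B_{k+1}-B_k|$ by \eqref{J}. Adding the two estimates completes the induction.

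Assertions (i) and (iii) follow at once from \eqref{growth} and \eqref{modulus}. For (ii), freeze $B_k,\dots,B_1$ and let $A=B_{k+1}$ vary. With $\bB'=\bB$, the number $R^p$ is bounded by a multiple of $1+|A|$, so \eqref{modulus} gives \eqref{W1} for $q=1$. With $x'=x$, it gives \eqref{W2} with constant $K$. The upper bound in \eqref{growth} gives \eqref{W3}. The lower bound gives \eqref{W4}, with a smaller constant, because $|A|\leq1+|B_1|^p+V(\bB)$. The conditions on $\psi_k$ are in Lemma~\ref{surface}.
\end{proof}

\section{Hierarchical structured deformations}\label{sec3}

For $L\geq1$ and $p\geq1$, the space of $(L+1)$-level structured deformations is
\[
HSD_L^p(\Omega)\coloneqq SBV(\Omega;\R^d)\times L^p(\Omega;\M)^L,
\]
and $HSD_L(\Omega)\coloneqq HSD^1_L(\Omega)$.

\subsection{The approximation theorem}

\begin{definition}[{\cite[Definition~3.2]{BMMOZ}}]\label{conv}
Given functions $u_{n_1,\dots,n_L}\in SBV(\Omega;\R^d)$, set $g_{n_1,\dots,n_L}\coloneqq u_{n_1,\dots,n_L}$. This family converges to $(g,G_1,\dots,G_L)$ if
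\begin{itemize}
\item[(i)] the successive $L^1$ limits $g_{n_1,\dots,n_{\ell-1}}\coloneqq\lim_{n_\ell}g_{n_1,\dots,n_\ell}$, for $\ell=L,\dots,1$, exist and belong to $SBV(\Omega;\R^d)$, and the last of them is $g$;
\item[(ii)] $\lim_{n_1}\cdots\lim_{n_\ell}\nabla g_{n_1,\dots,n_\ell}=G_\ell$ for $\ell=1,\dots,L$.
\end{itemize}
The limits in (ii) are weak-$*$ limits of measures for convergence in $HSD_L(\Omega)$, and weak $L^p$ limits for convergence in $HSD_L^p(\Omega)$ with $p>1$.
\end{definition}

\begin{theorem}[Approximation]\label{approx}
Every element of $HSD_L(\Omega)$ is the limit of a family of $SBV$ functions in the sense of Definition~\ref{conv}. If the element belongs to $HSD_L^p(\Omega)$, the same family converges in that sense too.
\end{theorem}

\begin{proof}
Put $G_0\coloneqq\nabla g$. Let $v^\ell_n$ be given by Lemma~\ref{sawtooth} for $U=\Omega$, $F=G_\ell-G_{\ell-1}$, and $\eps=1/n$. Take $u_{n_1,\dots,n_L}\coloneqq g+\sum_{j=1}^Lv^j_{n_j}$. Since $v^j_n\to0$ in $L^1$, we have $g_{n_1,\dots,n_\ell}=g+\sum_{j\leq\ell}v^j_{n_j}$, and the approximate gradient of this function is exactly $G_\ell$.
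\end{proof}

\subsection{Well-posedness of the recursion}

Level $\ell\in\{1,\dots,L\}$ corresponds to stage $k=L+1-\ell$. For $\tilde g\in SBV(\Omega;\R^d)$, the partially relaxed energy at this level is
\begin{equation}\label{energy}
\begin{split}
E_\ell(\tilde g,G_\ell,\dots,G_L)\coloneqq{}&\int_\Omega W_{L+1-\ell}(x,\nabla\tilde g,G_\ell,\dots,G_L)\,\de x\\
&+\int_{\Omega\cap S_{\tilde g}}\psi_{L+1-\ell}(x,[\tilde g],\nu_{\tilde g})\,\de\cH^{N-1}.
\end{split}
\end{equation}
The energy of the whole hierarchy is $E_1(g,G_1,\dots,G_L)$.

\begin{theorem}[Well-posedness of the recursive relaxation]\label{main}
Let $p\geq1$, $(W_0,\psi_0)\in\ED(p)$, $L\geq1$, and $(g,G_1,\dots,G_L)\in HSD^p_L(\Omega)$. The recursion \eqref{cellS}--\eqref{cellB} can be continued indefinitely, and each stage $k\geq1$ yields a pair in $\ED(1)$ once $B_k,\dots,B_1$ are frozen. For every $\ell\in\{1,\dots,L\}$ and $\tilde g\in SBV(\Omega;\R^d)$, the energy \eqref{energy} is well defined and finite.
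\end{theorem}

\begin{proof}
The claims about the recursion are contained in Lemma~\ref{surface} and Theorem~\ref{properties}. By the same results both densities in \eqref{energy} are continuous, so the integrands are measurable. They are nonnegative, and by \eqref{growth} and \eqref{P2} they are bounded, respectively, by
\[
C(1+|G_L|^p)+K|\nabla\tilde g-G_\ell|+K\sum_{j=\ell}^{L-1}|G_j-G_{j+1}|\qquad\text{and}\qquad C_\psi|[\tilde g]|.
\]
The first function is integrable on $\Omega$, and the second is $\cH^{N-1}$-integrable on $S_{\tilde g}$.
\end{proof}

This contains \cite[Theorem~3.4]{BMMOZ}. The proof needs only $G_L\in L^p$ and $G_1,\dots,G_{L-1}\in L^1$, which is the class of hierarchies considered in \cite{BMMOZ2}.

\subsection{An example}

The form of \eqref{growth} cannot be improved. Take $N=d=1$, $W_0(\xi)=|\xi|^p$, and $\psi_0(\lambda,\nu)=|\lambda|$. Lemma~\ref{surface} gives $\psi_k=\psi_0$, and by induction
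\[
W_k(\bB)=|B_1|^p+V(\bB).
\]
Indeed, the inequality $\geq$ follows from the Jensen argument above, and equality is attained in \eqref{cellB} by $u(y)=B_ky+\frac12(B_{k+1}-B_k)\operatorname{sgn}y$.

\section{Conclusions and outlook}\label{sec4}

Estimate \eqref{modulus} separates the roles of the levels. Only the deepest field $G_L$ inherits the $p$-growth of the initial bulk density. With $x$ and $G_L$ fixed, the relaxed density is Lipschitz in each disarrangement tensor $G_{\ell-1}-G_\ell$, and the constant $K$ depends only on the dimension and on the upper bound for $\psi_0$. As no constant deteriorates with $L$, the estimate may be useful for hierarchies in which the number of levels tends to infinity.

As in \cite{BMMOZ}, the recursive energy is defined by the cell formulae. The integral representation theorem of \cite{CF,MMOZ} supplies their interpretation as relaxations, but it plays no part in the proofs above. Our argument does not address the relaxation without frozen fields, for which we refer to \cite{BMZ1,BMZ2,BMMOZ2}.

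\end{document}
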